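# A Tight Quasi-Polynomial Query Bound for Linear-Convex Stochastic Control with a Noise Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Control-as-inference methods access a cost by evaluating a likelihood. We determine how many evaluations any method needs in the worst case, for known linear dynamics, independent additive noise (Gaussian or finitely supported) and convex costs given by a first-order oracle. Let $N$ bound the horizon, dimensions and conditioning. The task is to match, within $1/N$, the optimal cost of the same plant under noise $\lambda$ times larger. We prove that this takes $N^{\Theta(\log N/\log\lambda)}$ queries for $1+N^{-\kappa}\le\lambda\le N^{\kappa}$, where $\kappa>0$ is an absolute constant.

The main contribution is the lower bound, which applies to every randomized online controller. It uses finitely supported noise and a homogeneous cost, so the margin is an ordinary approximation ratio $\lambda^2$. For squared norm costs and finitely supported noise, $\exp(\Omega(\log^{3/2}N/\lambda))$ queries remain necessary when $\lambda\le\kappa\sqrt{\log N}$. For Gaussian noise and $\lambda=1+\epsilon$ with $(\log N)^{-1/2}\le\epsilon\le\kappa$, we prove a lower bound of $N^{\Omega(1/\epsilon)}$. Whether Gaussian problems admit polynomial solvers at fixed $\lambda$ is left open.

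## 1 Introduction

With linear dynamics, Gaussian noise and quadratic costs, optimal control has the same structure as smoothing. Input Inference for Control (i2c), due to Watson, Abdulsamad and Peters [1], builds on this fact. It treats the cost as a negative log-likelihood, infers the inputs, and reads a feedback law off the posterior. Beyond the linear quadratic case its inference is approximate. Its authors close by asking what Monte Carlo, variational or quadrature approximations would cost, and how much they would improve the controller.

All of these methods learn about the cost by evaluating it and its derivatives. The question therefore has a form that does not depend on the method: how many evaluations does a given quality of control require?

We study this for linear dynamics and convex costs, where a polynomial answer is plausible. The problem is convex in the policy, so there are no spurious local minima. With Gaussian noise and priors, the posterior is even log-concave, the standard condition for efficient sampling [2].

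We also give the controller an advantage, by comparing it with an optimal controller that faces larger disturbances. This *noise margin* removes any difficulty that rests on the exact size of the noise. It reduces the complexity to quasi-polynomial, and we show that no method reduces it further.

This work makes three contributions.

A **tight trade-off** between queries and performance (Theorem 1). For Gaussian or finitely supported noise taken together, the query count $Q$ and the margin $\lambda$ obey $\log Q\cdot\log\lambda\asymp\log^2N$ over the range above.

**Lower bounds for restricted models.** Squared norm costs admit no constant-factor approximation with polynomially many queries under finitely supported noise (Theorem 2). Under Gaussian noise the exponent must grow like $1/\epsilon$ (Theorem 3).

A **reduction** from secret sharing to convex control, which underlies all three lower bounds (Proposition 1).

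## 2 Input Inference with a Query Budget

### 2.1 The Linear Convex Assumption

The plant and cost are

$$x_{t+1}=A_tx_t+B_tu_t+a_t+\eta_t,\qquad z_t=E_tx_t+F_tu_t+e_t,\qquad J=\mathbb E\sum_{t=0}^Tc_t(z_t).$$

The initial state is fixed, and $\eta_0,\dots,\eta_{T-1}$ are independent and centered. The state is observed, so a policy makes each $u_t$ a square-integrable function of $\eta_{<t}$. Let $J^*(\lambda)$ be the infimum of $J$ when $\eta$ is replaced by $\lambda\eta$, and let $J^*=J^*(1)$.

A problem has **size $N$** if:

1. $T$ and all dimensions are at most $N$;
2. each $\eta_t$ is Gaussian, or takes each of its values with probability at least $1/N$;
3. each $c_t$ is convex and $|z|^2/N\le c_t(z)\le N(1+|z|^2)$;
4. $J^*\le N$.

**Solvers.** A solver is a randomized causal controller that knows everything except the functions $c_t$. A query $(t,z)$ returns $c_t(z)$ and its subgradient of least norm. Queries may be made before or during the run, and all other computation is free. This covers inference by linearization, quadrature or sampling, with any temperature schedule and with online replanning. Our lower bounds also hold if higher derivatives are supplied at points $z\ne0$.

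**Accuracy.** A solver is $\lambda$-*accurate* if its expected cost is at most $J^*(\lambda)+1/N$. Let $Q(N,\lambda)$ be the least query budget that allows this on every problem of size $N$.

A problem is a *regulator* if $x_0,a_t,e_t$ vanish and $c_t(sz)=s^2c_t(z)$ for $s>0$. Then $J^*(\lambda)=\lambda^2J^*$, so the margin is an approximation ratio. All our hard problems are regulators.

### 2.2 Hiding the Optimal Cost in a Tree

**Labels.** Fix integers $2\le k\le q$ and $1\le d\le T$, with $q+1$ a power of two. Let $\mathbb F$ be the field with $q+1$ elements and put $\Omega=\mathbb F\setminus\{0\}$. *Nodes* are words over $\Omega$ of length at most $d$, and *leaves* have length $d$.

A labeling $\sigma$ of the nodes by $\mathbb F$ is *consistent* if every internal node $h$ has a polynomial $P_h^\sigma$ of degree less than $k$ with

$$P^\sigma_h(0)=\sigma(h),\qquad P_h^\sigma(i)=\sigma(hi)\quad(i\in\Omega).$$

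Let $\Sigma_s$ be the set of consistent labelings with root label $s$. A random element of $\Sigma_s$ is generated from the root down, choosing each polynomial uniformly given its value at $0$. This is Shamir's scheme [3], applied recursively.

**Lemma 1.** *The labels of any set of fewer than $k^d$ leaves have a joint law that does not depend on $s$.*

**Noise.** The $\eta_t\in\mathbb R^\Omega$ are i.i.d., of one of two kinds:

- *indicator noise*, $\eta_t(i)=\mathbf 1[i=\omega_t]-1/q$ with $\omega_t$ uniform on $\Omega$;
- *standard Gaussian noise*, for which we set $\omega_t=\arg\max_i\eta_t(i)$.

In both cases $\omega_t$ is uniform. Put $m=\mathbb E\,\eta_t(\omega_t)$.

**Bets.** The cost will depend on a hidden labeling $\sigma$. Its main term is a maximum of linear pieces, indexed by a path $v\in\Omega^T$ and a labeling $\tau\in\Sigma_0$. A piece charges $\sum_t\eta_t(v_t)$, and the inputs can offset this charge by betting.

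At times $t<T$ the bets are on internal nodes, and at time $T$ they are on leaves. Their payoffs are

$$G_t(h)=\mathbf 1[\sigma(hv_t)=\tau(hv_t)]-\frac1q\sum_{i\in\Omega}\mathbf 1[\sigma(hi)=\tau(hi)],\qquad G_T(h)=\mathbf 1[\sigma(h)\ne\tau(h)].$$

If $\sigma\in\Sigma_0$, the piece $(v,\tau)=(\omega,\sigma)$ will make betting useless. If $\sigma\in\Sigma_1$, some bet on every path from the root to a leaf must win. To state this, put $\xi_T(h)=G_T(h)$ and, for $t<T$,

$$\xi_t(h)=\mathbf 1[\sigma(hv_t)=\tau(hv_t)]-\mathbf 1[P^\sigma_h=P_h^\tau]\in\{0,1\}.$$

**Lemma 2.** *Let $\sigma\in\Sigma_1$ and $\tau\in\Sigma_0$. Then $|G_t(h)-\xi_t(h)|\le k/q$. For any times $t_1<\dots<t_d<T$, with $h_j=v_{t_1}\cdots v_{t_j}$, at least one of*

$$\xi_{t_1}(h_0),\ \dots,\ \xi_{t_d}(h_{d-1}),\ \xi_T(h_d)$$

*equals $1$.*

**Stakes.** A *stake system of weight $\Lambda$* is a family

$$W_t(h)=\sum_{y\in Y}f_t(y,h)\,\tilde f_t(y,h),\qquad 0\le t\le T,$$

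where $Y$ is a set of tags with $\log|Y|\le\Lambda$. The array $f_t$ depends only on $(\sigma,\eta_{<t})$, and $\tilde f_t$ only on $(\tau,v_{<t})$. Both always have $\ell_1$ norm at most $\Lambda$. The charge that remains after betting is

$$R=\sum_{t<T}\eta_t(v_t)-\sum_{t\le T}\sum_hW_t(h)G_t(h).$$

**Proposition 1.** *Let $N$ be sufficiently large, $\Lambda=\lfloor N^{1/28}\rfloor$ and $q,\,T+1\le\Lambda$. Let $\chi$ be either the positive part or the absolute value. Suppose that a stake system of weight $\Lambda$ and a number $D$ satisfy*

$$\Big\|\max_{v,\tau}\chi(R)\Big\|_{L^2}\le D\ \text{ for all }\sigma\in\Sigma_1,\qquad \lambda\Big(D+\frac1\Lambda\Big)+\frac14\le Tm.\tag{1}$$

*Then there is a family of size-$N$ regulators, with the chosen noise, on which every $\lambda$-accurate solver needs more than $k^d/\Lambda^{13}-1$ queries. The same bound holds for finding a number in $[J^*,\lambda^2J^*]$ with probability above $1/2$. If $\chi$ is the absolute value, the costs are squared norms.*

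These three statements are proved in Appendix B.

## 3 Complexity Results

Throughout, $\kappa>0$ is a sufficiently small absolute constant, $C$ is an absolute constant, and $N$ is sufficiently large. Logarithms are natural. Each lower bound also applies to estimating $J^*$, as in Proposition 1. The proofs are in Appendices A and C.

### 3.1 The trade-off between queries and margin

**Theorem 1.** *For $1+N^{-\kappa}\le\lambda\le N^\kappa$,*

$$\kappa\,\frac{\log^2N}{\log\lambda}\ \le\ \log Q(N,\lambda)\ \le\ C\,\frac{\log^2N}{\log\lambda}.$$

*The lower bound holds for regulators with a stable time-invariant plant, i.i.d. indicator noise and only a terminal cost.*

Thus a constant approximation ratio costs $N^{\Theta(\log N)}$ queries, and a polynomial budget cannot guarantee any ratio $N^{o(1)}$.

The upper bound is a short application of noise smoothing, included to show that the lower bound is exact. Its controller is an input estimate. It regards the actual disturbance as a noisy measurement of a larger latent one, and applies a low-degree approximation to the posterior mean of the input suited to that latent disturbance.

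For the lower bound, a piece charges heavily only if $v$ agrees with $\omega$ at many times. The policy therefore bets along polynomially many sets of $d$ times, chosen so that every large agreement set contains one of them. This allows $d\asymp\log N/\log\lambda$, and each of the $d$ levels contributes a factor $k=N^{\Omega(1)}$.

### 3.2 Symmetric costs and Gaussian noise

The costs in Theorem 1 are asymmetric, so winning too many bets is harmless. A norm penalizes this, and the policy must reduce its stakes once it has won.

**Theorem 2.** *Let $1\le\lambda\le\kappa\sqrt{\log N}$. On size-$N$ regulators with indicator noise and squared norm costs, every $\lambda$-accurate solver needs at least $\exp(\kappa\log^{3/2}N/\lambda)$ queries.*

Under Gaussian noise, many paths charge almost as much as $\omega$. The policy must cover all of them, which limits the depth of the tree.

**Theorem 3.** *Let $(\log N)^{-1/2}\le\epsilon\le\kappa$. On size-$N$ regulators with Gaussian noise, every $(1+\epsilon)$-accurate solver needs at least $N^{\kappa/\epsilon}$ queries.*

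For the linear Gaussian plant of [1] with general convex costs, the exponent of $N$ therefore lies between $\Omega(1/\epsilon)$ and $O(\log N/\epsilon)$ in this range. No inference scheme has query complexity polynomial in both $N$ and $1/\epsilon$.

## 4 Related Work

Shapiro and Nemirovski [4] argued that multistage convex problems are intractable even at moderate accuracy. Their evidence was the size of scenario trees, which concerns one family of methods. Dyer and Stougie [5] proved PSPACE-hardness when probabilities depend on decisions. Hanasusanto, Kuhn and Wiesemann [6] proved #P-hardness of two-stage problems at high accuracy. The lower bounds of Chow and Tsitsiklis [7] and of Kearns, Mansour and Ng [8] apply to all algorithms, but use nonlinear or unstructured dynamics. We know of no published superpolynomial lower bound for linear-convex control that survives a noise margin.

On the algorithmic side, Lan's bounds for dual dynamic programming [9] are exponential in the state dimension. Cetin, Chen and Goldberg [10] obtain a per-decision cost independent of the horizon for normalized sparse packing problems, with exponential dependence on the inverse accuracy. Polynomial decision rules are studied in [11]. Smoothing followed by truncation is standard in harmonic analysis and learning theory [12], and we claim no novelty for that device.

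The lower bounds draw on several established ideas. Lemma 2 is the soundness argument of the sum-check protocol [13]. The zero-mean bets act as martingale penalties in the sense of information relaxation [14]. Nearly orthogonal vectors are a standard way to compress equality tests [15], and Feldman [16] used them to embed combinatorial structure in convex losses. Theorem 2 uses the Chebyshev construction behind the approximate degree of OR [17]. Our contribution is to combine these in a single homogeneous convex cost, with a gap that matches the upper bound.

## 5 Conclusion

For linear plants with convex costs and Gaussian or finitely supported noise, the worst-case price of a noise margin $\lambda$ is $N^{\Theta(\log N/\log\lambda)}$ cost queries. No choice of approximate inference improves the order of this exponent.

These are oracle results, and the hard costs have exponentially many pieces. They do not exclude faster methods for costs with additional structure. We have also not obtained tight bounds for the two restricted models. For norm costs at constant margin, $\log Q$ lies between orders $\log^{3/2}N$ and $\log^2N$. For Gaussian noise at a fixed margin, a polynomial solver remains possible.

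## A The Posterior Mean Solution and the Upper Bound

Let $N\ge3$ and $1<\lambda\le N$. Put $\rho=1/\lambda$ and $p=\lceil13\log N/\log\lambda\rceil$. For an output trajectory write $\|z\|^2=\sum_t\mathbb E|z_t|^2$, and let $J(z)$ be its cost.

**Basis.** For a Gaussian $\eta_t$, take the orthonormal Hermite basis in whitened coordinates, graded by degree. For a finitely supported $\eta_t$, take an orthonormal basis containing $1$ and give its other elements degree one. Products over $t$ form an orthonormal basis $\{\phi\}$, with degrees added.

At most $(N^2+1)^p$ elements have degree at most $p$, and each of them satisfies $\|\phi\|_{L^4}\le N^{p/2}$. Indeed, a finitely supported factor is bounded by $\sqrt N$, and a Gaussian factor of degree $j$ has $L^4$ norm at most $3^{j/2}$ by hypercontractivity [12].

**Posterior mean.** Let $\eta''$ be an independent copy of $\eta$. Define $\eta'$ independently over time:

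- in the Gaussian case, $\eta'_t=\rho\eta_t+\sqrt{1-\rho^2}\,\eta_t''$;
- in the finite case, $\eta'_t=\eta_t$ with probability $\rho$, and $\eta'_t=\eta_t''$ otherwise.

The operator $UF=\mathbb E[F(\eta')\mid\eta]$ multiplies $\phi$ by $\rho^{\deg\phi}$. Let $\Pi$ be the orthogonal projection onto degree at most $p$.

The map $\Pi U$ is linear, fixes constants, sends $\lambda\eta_t$ to $\eta_t$, and preserves dependence on $\eta_{<t}$ alone. It therefore turns any trajectory $(x,u,z)$ under noise $\lambda\eta$ into a trajectory under noise $\eta$. Jensen's inequality gives $J(Uz)\le J(z)$.

**Truncation.** Scaling the fluctuations of a nearly optimal trajectory by $\lambda$ shows that $J^*(\lambda)\le N(T+1)+N^3\lambda^2\le2N^5$. Choose $z$ under noise $\lambda\eta$ with $J(z)\le J^*(\lambda)+1/(4N)$. Then $\|z\|\le R_0:=2N^3$.

Convexity and the growth bound imply that subgradients of $c_t$ at $\zeta$ have norm at most $4N(1+|\zeta|)$. Hence $J$ is $8NR_0$-Lipschitz on the ball of radius $R_0$. Since $\|Uz-\Pi Uz\|\le\rho^pR_0$,

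$$J(\Pi Uz)\le J(z)+32N^7\rho^p\le J^*(\lambda)+\frac1{2N}.$$

**Optimization.** Minimize $J$ over output trajectories of policies of degree at most $p$, intersected with the ball of radius $R_0$. This convex set is known to the solver and contains $\Pi Uz$.

At a point $\hat z$ of this set, draw a noise sequence $\tilde\eta$ and query the subgradients $\partial c(\hat z(\tilde\eta))$, using $T+1$ queries. The coefficients $\phi(\tilde\eta)\,\partial c(\hat z(\tilde\eta))$ form an unbiased stochastic subgradient. Its second moment is at most

$$\sum_{\deg\phi\le p}\|\phi\|_{L^4}^2\,\|\partial c(\hat z)\|_{L^4}^2\le\Gamma^2,\qquad\Gamma=N^{O(p)}.$$

The average of $n$ projected subgradient steps of size $2R_0/(\Gamma\sqrt n)$ has expected error at most $2R_0\Gamma/\sqrt n$ [18]. Taking $n=N^{O(p)}$ makes this at most $1/(2N)$. The upper bound of Theorem 1 follows. ∎

## B Derivation of the Hard Control Problems

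### B.1 Properties of the labels

**Proof of Lemma 1.** We use induction on the depth, starting from the empty set at depth zero. Call a child of the root *heavy* if its subtree contains at least $k^{d-1}$ of the chosen leaves. There are at most $k-1$ heavy children. By polynomial interpolation, their labels are independent and uniform for every $s$.

Given the labels of all children, the subtrees are independent. By induction, the chosen leaves in each remaining subtree have a law that does not depend on that subtree's root label. So the joint law does not depend on $s$. ∎

**Proof of Lemma 2.** For $t<T$, if $P_h^\sigma=P_h^\tau$, then $G_t(h)=\xi_t(h)=0$. Otherwise the polynomials agree at fewer than $k$ points, which gives the first claim.

The two labelings differ at the root. If they differ at $h_d$, then $\xi_T(h_d)=1$. Otherwise let $j\ge1$ be the first index with $\sigma(h_j)=\tau(h_j)$. The polynomials at $h_{j-1}$ differ at $0$ and agree at $v_{t_j}$, so $\xi_{t_j}(h_{j-1})=1$. ∎

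### B.2 Plant and cost

We now prove Proposition 1. Put $\gamma=\Lambda^{-6}$ and $\delta=\gamma^2/8$.

Choose unit vectors $\mathbf e(y,h,l)\in\mathbb R^\nu$, one for each tag $y$, node $h$ and label $l$, whose pairwise inner products are at most $\delta$ in absolute value. The logarithm of their number is $O(\Lambda^2)$. Random sign vectors and Hoeffding's inequality show that $\nu=O(\Lambda^{26})$ suffices. These vectors are fixed independently of $\sigma$.

The plant is a delay line of length $T$, initially empty, into which $(\eta_t,u_t)$ is shifted at each step, with $u_t\in\mathbb R^\nu$. It is time-invariant and nilpotent. For $t<T$ set $z_t=0$ and $c_t=|\cdot|^2$. The terminal output is

$$z=z_T=(\eta_0,\dots,\eta_{T-1},u_0,\dots,u_T).$$

For $v\in\Omega^T$ and $\tau\in\Sigma_0$, define

$$\beta_t=\sum_{y,h}\tilde f_t(y,h)\Big[\mathbf e(y,hv_t,\tau(hv_t))-\frac1q\sum_{i\in\Omega}\mathbf e(y,hi,\tau(hi))\Big]\quad(t<T),$$

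$$\beta_T=\sum_{y,h}\tilde f_T(y,h)\,\mathbf e(y,h,\tau(h)).$$

For $\sigma\in\Sigma_0\cup\Sigma_1$, the terminal cost is $c_T=g_\sigma^2$, where

$$g_\sigma(z)=\max_{v,\tau}\chi\Big(\sum_{t<T}\eta_t(v_t)-\sum_{t\le T}\langle u_t,\beta_t\rangle\Big)+\Lambda\,\psi_\sigma(z),$$

$$\psi_\sigma(z)=\max\Big\{\gamma|z|,\ \max_{y,\ h\text{ a leaf}}\big|\langle u_T,\mathbf e(y,h,\sigma(h))\rangle\big|\Big\}.$$

Only $\psi_\sigma$ depends on $\sigma$. The function $g_\sigma$ is convex and positively homogeneous, and it is a norm when $\chi=|\cdot|$. Since $|\beta_t|\le2\Lambda$,

$$\Lambda^{-5}|z|\le g_\sigma(z)\le4\Lambda^2|z|.$$

All dimensions are $O(\Lambda^{27})$, and zero input gives $J^*\le16\Lambda^4Tq\le16\Lambda^6$. Each problem is therefore a regulator of size $N$.

### B.3 Root label zero forces a high cost

Let $\sigma\in\Sigma_0$, and consider any randomized causal controller of finite expected cost. Its inputs are square-integrable, because $g_\sigma\ge\Lambda^{-5}|z|$.

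Choose the piece $(v,\tau)=(\omega,\sigma)$. For this piece $\langle u_T,\beta_T\rangle\le\Lambda\psi_\sigma(z)$, so

$$g_\sigma(z)\ge\sum_{t<T}\eta_t(\omega_t)-\sum_{t<T}\langle u_t,\beta_t\rangle .$$

For $t<T$, the pair $(u_t,\tilde f_t)$ is independent of $\omega_t$. The bracket defining $\beta_t$ has mean zero over $\omega_t$. Hence $\mathbb Eg_\sigma\ge Tm$, and

$$J\ge(Tm)^2.\tag{2}$$

### B.4 Root label one permits a low cost

Let $\sigma\in\Sigma_1$. A policy that knows $\sigma$ can use

$$u_t=\sum_{y,h}f_t(y,h)\sum_{i\in\Omega}\mathbf e(y,hi,\sigma(hi))\quad(t<T),\qquad u_T=\sum_{y,h}f_T(y,h)\sum_{l\ne\sigma(h)}\mathbf e(y,h,l).$$

These inputs are causal. If the vectors $\mathbf e$ were orthonormal, we would have exactly

$$\langle u_t,\beta_t\rangle=\sum_hW_t(h)G_t(h).$$

The coefficients of $u_t$ and $\beta_t$ have $\ell_1$ norms at most $\Lambda^2$ and $2\Lambda$. The total error over all times is therefore at most $2\Lambda^4\delta$, uniformly in $(v,\tau)$.

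The expansion of $u_T$ contains no vector $\mathbf e(y,h,\sigma(h))$. Thus

$$\psi_\sigma(z)\le\delta\Lambda^2+\gamma(|\eta|+\Lambda^3).$$

Using $\mathbb E|\eta|^2\le Tq\le\Lambda^2$ and the first condition in (1),

$$\sqrt{J^*}\le D+2\Lambda^4\delta+\Lambda^3\delta+\gamma(\Lambda^2+\Lambda^4)\le D+\frac1\Lambda.$$

The second condition in (1) now gives

$$J^*(\lambda)+\frac1N=\lambda^2J^*+\frac1N<(Tm)^2.\tag{3}$$

### B.5 A query reads few labels

At $z=0$, the value and gradient of $c_T$ vanish. For $z\ne0$, suppose that $n$ of the vectors $\mathbf e$ satisfy $|\langle u_T,\mathbf e\rangle|\ge\gamma|z|/2$. Summing them with suitable signs gives

$$n\gamma/2\le\sqrt{n+n^2\delta},\qquad\text{hence}\qquad n\le8/\gamma^2=8\Lambda^{12}.$$

These vectors can be listed from $z$ alone. In a neighborhood of $z$, every other vector contributes less than the first term in $\psi_\sigma$. So $c_T$ near $z$ is determined by the labels of at most $8\Lambda^{12}$ leaves.

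Suppose a solver makes at most $k^d/\Lambda^{13}-1$ queries. Add one query to evaluate its realized cost. With the noise and the solver's random choices fixed, the whole run is a decision tree that reads fewer than $k^d$ leaves.

Each branch of this tree prescribes the labels of a fixed set of leaves. By Lemma 1, it has the same probability under random elements of $\Sigma_0$ and of $\Sigma_1$. The realized cost therefore has the same law in both cases.

By (2), some $\sigma\in\Sigma_1$ gives the solver expected cost at least $(Tm)^2$. By (3), the solver is not $\lambda$-accurate on that problem.

An estimate of $J^*$ also has the same law in both cases. By (2) and (3), correct estimates lie on opposite sides of $(Tm)^2$. This proves Proposition 1. ∎

## C Stake Systems

In each construction, $q$ is the least integer of the form $2^j-1$ with $q\ge k^5$, so $q<2k^5$.

In C.1 and C.3 we take $k=\lfloor\Lambda^{1/20}\rfloor$. For large $N$ this gives $\log k\ge(\log N)/600$ and $\Lambda^{13}\le k^{261}$. The bound of Proposition 1 is then at least $k^{d/2}$ whenever $d\ge600$.

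### C.1 Convex costs: the lower bound of Theorem 1

Use indicator noise and the positive part. Set

$$r=\lceil\lambda\rceil,\qquad \ell=\max\Big\{1,\Big\lfloor\frac{\lambda}{2(\lambda-1)}\Big\rfloor\Big\},\qquad b=\Big\lfloor\frac{\log k}{1+\log r}\Big\rfloor,\qquad T=rb\ell,\qquad d=b\ell.$$

If $\lambda\ge2$, then $\ell=1$. If $\lambda<2$, then $r=2$ and $2\ell(\lambda-1)\le\lambda$. In both cases,

$$\lambda\big(T-(r-1)b\big)\le T.\tag{4}$$

For $\lambda\ge2$ we have $1+\log r\le4\log\lambda$, and for $\lambda<2$ we have $\ell\ge1/(8\log\lambda)$. Taking $\kappa$ small enough ensures that $b\ge1$, $T<k$ and

$$d\ge\frac{\log k}{32\log\lambda}\ge600.$$

Divide the times $0,\dots,T-1$ into $rb$ blocks of length $\ell$. A *track* is a union of $b$ blocks. There are $\binom{rb}{b}\le(er)^b\le k$ tracks. Writing $v_S$ for the subword of $v$ at the times in $S$, define

$$H_t(v)=\{v_{S\cap[0,t)}:S\text{ a track},\ t\in S\}\quad(t<T),\qquad H_T(v)=\{v_S:S\text{ a track}\}.$$

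With a single tag, take

$$W_t(h)=T\,\mathbf 1[h\in H_t(\omega)]\cdot\mathbf 1[h\in H_t(v)].$$

This system has weight at most $k^2\le\Lambda$, and its stakes are nonnegative. Replacing every $G_t$ by $\xi_t$ changes $R$ by at most $T^2k\cdot k/q\le1/k$.

The charge $\sum_t\eta_t(v_t)$ is at most the number of times at which $v$ and $\omega$ agree. There are two cases.

- If they agree on a whole track, Lemma 2 supplies a winning bet with stake $T$. Then $R\le1/k$.
- Otherwise at most $b-1$ blocks agree entirely, so there are at least $(r-1)b+1$ disagreements. Then $R\le T-(r-1)b-1+1/k$.

We may therefore take $D=T-(r-1)b-1+1/k$. By (4), $\lambda(D+1/\Lambda)\le T-1/2$. Also $Tm=T(1-1/q)\ge T-1/4$. So (1) holds, and

$$\log Q(N,\lambda)\ge\frac d2\log k\ge\kappa\,\frac{\log^2N}{\log\lambda}.\qquad∎$$

### C.2 Norm costs: Theorem 2

Use indicator noise and the absolute value. For a small absolute constant $\kappa_1$, set

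$$r=\lfloor\kappa_1\sqrt{\log\Lambda}\rfloor,\qquad T=r^2,\qquad k=2^r,\qquad d=\lfloor T/(8\lambda)\rfloor.$$

**Wins.** Let $I_t=\mathbf 1[v_t=\omega_t]$. Divide the agreement times, in order, into consecutive groups of $d$. Let $h_t$ be the word formed by the agreed symbols before $t$ since the last completed group. It is an internal node.

Put $\xi'_t=\xi_T(h_tv_t)$ if $t$ completes a group, and $\xi_t'=0$ otherwise. The events $\xi_t(h_t)=1$ and $\xi_t'=1$ are incompatible, so

$$n_t=\xi_t(h_t)+\xi'_t\in\{0,1\}.$$

By Lemma 2, every completed group contains a time with $n_t=1$.

**Stakes.** Define $\Phi$ on $[0,T]$ by

$$\Phi(T\sin^2\theta)=\Big(\frac{\sin r\theta}{r\sin\theta}\Big)^4.$$

Then $\Phi(0)=1$, $0\le\Phi\le1$ and $\Phi(x)\le x^{-2}$. The recurrence for Chebyshev polynomials of the second kind shows that $\Phi$ is a polynomial in $1-x/T$ of degree at most $2r$, with absolute coefficient sum at most $81^r$.

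Let $M_{s,t}=\sum_{s<j<t}n_j$, and set

$$w_t=\sum_{s<t}I_s\big(\Phi(M_{s,t})-\Phi(M_{s,t}+1)\big).$$

Thus $|w_t|\le T$. The stakes are

$$W_t(h)=w_t\mathbf 1[h=h_t]\quad(t<T),\qquad W_T(h)=\sum_{t\text{ completes a group}}w_t\mathbf 1[h=h_tv_t].$$

**Remaining charge.** Since each $n_t$ is $0$ or $1$, telescoping gives

$$\sum_sI_s-\sum_tw_tn_t=\sum_sI_s\,\Phi(M_{s,T}).\tag{5}$$

For each $j$, the times $s$ with $M_{s,T}=j$ form an interval on which $n_s=0$, except possibly at its first point. Any $2d-1$ consecutive agreement times include a completed group. The interval therefore contains at most $2d$ agreement times.

It follows that (5) lies between $0$ and $2d\sum_{j=0}^T\Phi(j)\le6d$. By Lemma 2,

$$|R|\le6d+\frac{T+T^2k}{q}\le6d+\frac12.$$

With $D=6d+1/2$ and $d\ge1$, we have $\lambda(D+1/\Lambda)\le7\lambda d\le7T/8$. So (1) holds.

**Weight.** Say that a function of $(\sigma,\omega)$ and $(\tau,v)$ has weight $w$ if it is the inner product of two arrays, one computed from each pair, both of $\ell_1$ norm at most $w$. The following rules hold.

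- Weights add under sums, by taking disjoint unions of tags.
- Weights multiply under products, by taking products of tags.
- A scalar factor $c$ multiplies the weight by at most $\max(1,|c|)$.
- An equality test between two separately computed objects has weight $1$.

Fix the agreement pattern $(I_s)_{s<t}$. Its indicator is a product of equality tests and their complements, so it has weight at most $2^T$. For this pattern, each side computes $h_j$, $j\le t$, from its own path. The two results coincide whenever the pattern is correct.

For $j<t$, the expression

$$\xi_j(h_j)=\sum_{i\in\Omega}\mathbf 1[v_j=i]\,\mathbf 1[\sigma(h_ji)=\tau(h_ji)]-\mathbf 1[P^\sigma_{h_j}=P^\tau_{h_j}]$$

has weight at most $q+1$, and $\xi_j'$ has weight at most $2$. The degree and coefficient bounds for $\Phi$ then give $w_t$ weight $(Tq)^{O(r)}$ for this pattern. Each side places its array at the node it has computed. Both use only symbols before time $t$.

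Sum over at most $2^T$ patterns. For $W_T$, use the full pattern and also sum over completion times. The total weight is

$$2^{O(T)}(Tq)^{O(r)}=2^{O(r^2)}.$$

A tag consists of $O(T)$ indices, symbols, labels or polynomials, so $\log|Y|\le2^{O(r)}$. Both quantities are at most $\Lambda$ when $\kappa_1$ is small.

Finally, let $\lambda\le\kappa\sqrt{\log N}$ with $\kappa$ small compared with $\kappa_1$. Then $d\ge T/(16\lambda)$, and Proposition 1 gives a query bound of

$$2^{\,r^3/(16\lambda)-O(r^2)}\ge\exp\big(\kappa\log^{3/2}N/\lambda\big).\qquad∎$$

### C.3 Gaussian noise: Theorem 3

Use the positive part. Put $\mu=\sqrt{2\log q}$ and

$$d=T=\big\lfloor\min\{1/(4\epsilon),\,\mu\}\big\rfloor.$$

In the stated range, $T=\Omega(1/\epsilon)$ and $T\ge600$. For $0\le t\le T$, define the causal lists

$$L_t=\Big\{h\in\Omega^t:\ \sum_{j<t}\eta_j(h_j)\ge(t-1)\mu\Big\},$$

where $h_j$ is the $j$th letter of $h$, counted from zero. For $t\ge1$, the Gaussian tail bound gives

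$$\mathbb E|L_t|\le q^{\,t-(t-1)^2/t}\le q^2.$$

The event $\mathcal O$ that some list has more than $q^3$ elements thus has probability at most $T/q$. Take

$$W_t(h)=\mu\,\mathbf 1\big[h\in L_t,\ |L_t|\le q^3\big]\cdot\mathbf 1[h=v_{<t}].$$

The weight is at most $\mu q^3\le\Lambda$, and the stakes are nonnegative. Replacing every $G_t$ by $\xi_t$ changes $R$ by at most $T\mu k/q\le1/k$.

Let $X=\sum_t(\eta_t(\omega_t)-\mu)_+$. Since $\Pr[\eta_t(\omega_t)>\mu+s]\le e^{-\mu s}$ for $s\ge0$, we have $\|X\|_{L^2}\le\sqrt2\,T/\mu\le\sqrt2$.

Every path charges at most $T\mu+X$. Outside $\mathcal O$, one of two cases occurs.

- Every prefix $v_{<t}$ belongs to $L_t$. Lemma 2 then supplies a winning bet with stake $\mu$.
- Some prefix is missing from its list. The charge is then at most $(t-1)\mu+(T-t)\mu+X$.

Consequently, for every piece,

$$R\le(T-1)\mu+X+\mu\mathbf 1_{\mathcal O}+1/k.$$

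We may therefore choose $D$ with $D+1/\Lambda\le(T-1)\mu+2$. Since $\epsilon T\le1/4$,

$$(1+\epsilon)\Big(D+\frac1\Lambda\Big)+\frac14\le\Big(T-\frac34\Big)\mu+5.$$

The expected maximum of $q$ independent standard normal variables satisfies $m=\mu-O(\log\mu/\mu)$. As $T\le\mu$, this gives $Tm\ge T\mu-O(\log\mu)$. So (1) holds for large $N$, and the solver needs at least $k^{T/2}\ge N^{\kappa/\epsilon}$ queries. ∎
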